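\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Worst-Case Trade-Offs Between $\Hinf$ Gain and Radius of Set-Valued
Observers for Linear Parameter-Varying Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A ball-valued state observer for a polytopic linear parameter-varying system
with unknown inputs can be judged by the $\Hinf$ gain of its centroid or by its
radius. We determine how nearly one observer can be optimal in both respects,
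in the worst case over systems for which the $\Hinf$ gain $\gamma\ge1$ is
attainable, using Euclidean norms and one common bound on all noise. If the
centroid may not depend on this bound, the smallest factor within which both
optima can always be met is $\Theta(\gamma^{1/4})$. Within the class of linear
observers it is $\Theta(\gamma^{3/10})$. If the centroid may use the bound, a
projection preserves the $\Hinf$ gain and at most doubles the radius, and we
show that any fixed radius factor below two makes the worst-case $\Hinf$ loss
unbounded. The lower bounds use two constituent systems and three states,
except that the bound for linear observers uses $O(\gamma)$ states. The upper
bounds hold in every dimension and for all parameter sequences, with the order
of the observer left unrestricted.
\end{abstract}

\section{Introduction}
When the sensors and actuators of a cyber-physical system may carry false data,
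a state estimate has two jobs. A controller acts on it, so its error should
have little energy. Safety margins are drawn around it, so its error should
also obey a small hard bound. Set-valued $\Hinf$-observers address both needs
with one object: a ball whose centroid is produced by an $\Hinf$ filter and
whose radius covers the true state. This paper asks how much is necessarily
lost when a single centroid has to do both jobs.

\noindent\emph{Literature review.}
Observers of this kind were designed for time-invariant systems with unknown
inputs in \cite{Yong}, and for polytopic linear parameter-varying (LPV) systems
by Khajenejad and Yong \cite{KY}, with a later extension to nonlinear systems
\cite{KYnl}. In \cite{KY}, a semidefinite program selects a constant gain for
its $\Hinf$ performance, and the radius is computed afterwards. Remark~1 there
proposes giving up some $\Hinf$ performance to make the radii converge. It is
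not determined whether such a conflict comes from the constant gain, the common
Lyapunov matrix and the radius formula, or from the estimation problem itself.

Minimizing the hard bound alone is the subject of set-membership estimation
\cite{MV,ST}. For a stable scalar time-invariant system of order $n$, Boyd and
Doyle \cite{BD} proved that the peak gain lies between the $\Hinf$ norm and
$2n+1$ times that norm, so the two criteria are comparable at fixed order. This
is the closest earlier comparison known to us. Mixed-objective methods, such as
$\ell_1/\Hinf$ control \cite{SB} and Kalman filtering under an $\Hinf$
constraint \cite{BH}, compute a compromise for a given time-invariant plant.
The works \cite{HK,LZHM} relate mean-square performance to worst-case energy
performance, and \cite{MDH} certifies the nonexistence of LPV observers with a
prescribed Lyapunov structure. We know of no earlier matching bounds on the
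joint loss in $\Hinf$ gain and radius. The classical tools that we use are
credited where they appear.

\noindent\emph{Contributions.}
We show that the conflict belongs to the problem, and we find its size. Suppose
that one observer attains the $\Hinf$ gain $\gamma$ and another attains the
radius $\rho$ per unit of noise. We look for a single observer with radius
$\alpha\rho$ and $\Hinf$ gain $\beta\gamma$, whose centroid, as in \cite{KY},
does not use the noise bound. For $\alpha$ above an absolute constant, the best
$\beta$ that can be guaranteed for all systems is of order
\[
1+\frac{\sqrt\gamma}{\alpha}
\qquad\text{and}\qquad
1+\frac{\sqrt\gamma}{\alpha}+\frac{\gamma}{\alpha^{7/3}}
\]
in the classes of all observers and of linear observers, respectively. In the
linear case with $\alpha<\gamma^{1/4}$, our bounds differ by a factor
$O(\sqrt{\ln\gamma})$. Setting $\alpha=\beta$ gives the exact exponents $1/4$
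and $3/10$. For centroids that use the noise bound, we find a threshold at
$\alpha=2$. The lower bounds apply to observers with any order and any causal
dependence on the parameters, although the two reference observers are
constant-gain filters of the form used in \cite{KY}. The upper bounds need no
rank or Lyapunov conditions, but the observers attaining the two exponents are
not claimed to have fixed order.

\emph{Notation.}
$\|\cdot\|$ is the Euclidean or the induced matrix norm, and
$t_+\triangleq\max\{t,0\}$. For a sequence $f$, we put
$\|f\|_{2,k}^2\triangleq\sum_{j=0}^k\|f_j\|^2$ and
$\|f\|_{\infty,k}\triangleq\max_{0\le j\le k}\|f_j\|$, and we omit $k$ for the
infinite horizon. For a set of times $\cB$, the vector $f_\cB$ stacks the
corresponding samples. We write $a\asymp b$ if $a/b$ lies between two positive
absolute constants.

\section{Problem Statement}
\noindent\textbf{\emph{System Assumptions.}}
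We use the model of \cite{KY}. After the response to the known input and to the
initial estimate has been subtracted, and the noise terms of the constituents
have been combined, it reads
\begin{equation}\label{eq:sys}
\begin{aligned}
x_{k+1}&=A_kx_k+Gd_k+w_k,\\
y_k&=Cx_k+Hd_k+v_k,
\end{aligned}
\end{equation}
with $x_k\in\R^n$, $y_k\in\R^l$, $d_k\in\R^p$ and
$A_k=\sum_{i=1}^N\lambda_{i,k}A^i$. The weights $\lambda_{i,k}\ge0$ sum to one
and are known at time $k$. Their sequence, the \emph{schedule}, is arbitrary.
We regard the initial error as a noise sample, $w_{-1}\triangleq x_0$, and
write $\xi_k\triangleq(w_{k-1},v_k)$. A noise bound $\eta$ means
$\|\xi\|_\infty\le\eta$. Up to a factor $\sqrt2$, this is the setting of
\cite{KY} with its three bounds equal.

\noindent\textbf{\emph{Unknown Input Assumptions.}}
The sequence $d$ is arbitrary and may be unbounded. No condition is placed on
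$G$ and $H$, and $p=0$ is allowed.

\noindent\textbf{\emph{Observers and Their Gains.}}
An \emph{observer} is any sequence of maps that produce a centroid $\hat x_k$
from the outputs and the schedule up to time $k$. It is \emph{linear} if these
maps are linear in the outputs for each schedule. As in
\cite[Theorem~1]{KY}, performance refers to the state error
$e_k\triangleq x_k-\hat x_k$. The \emph{energy gain} ($\Hinf$ gain) and the
\emph{peak gain} are the least $\gamma$ and $\rho$, respectively, such that
\[
\|e\|_{2,k}\le\gamma\|\xi\|_{2,k},\qquad \|e_k\|\le\rho\|\xi\|_{\infty,k}
\]
for all $k$, $\xi$, $d$ and all schedules. Thus, the ball of radius $\rho\eta$
around $\hat x_k$ is a valid set-valued estimate for every noise bound $\eta$.
For $p=0$, the centroid in \cite{KY} is the \emph{constant-gain observer}
\begin{equation}\label{eq:const}
\hat x_k=A_{k-1}\hat x_{k-1}+L(y_k-CA_{k-1}\hat x_{k-1}),\quad \hat x_0=0.
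\end{equation}

Let $\cO$ be the class of all observers or of all linear observers, and let
$\alpha,\gamma\ge1$. We define $\beta_\cO(\alpha,\gamma)$ as the infimum of the
numbers $\beta\ge1$ with the following property. For every system
\eqref{eq:sys} and every $\rho>0$, if $\cO$ contains an observer with energy
gain at most $\gamma$ and an observer with peak gain at most $\rho$, then it
contains one with both energy gain at most $\beta\gamma$ and peak gain at most
$\alpha\rho$.

\begin{problem}\label{prob}
Find the order of $\beta_{\rm all}$ and $\beta_{\rm lin}$, and of the joint
loss
$\ell_\cO(\gamma)\triangleq\inf\{\alpha\ge1:\beta_\cO(\alpha,\gamma)\le\alpha\}$.
Determine also what changes when the centroid may use the noise bound.
\end{problem}

\section{Preliminary Material}
The statements in this and the following sections are proved in the Appendix.

\subsection{Hidden Trajectories}
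For a fixed schedule, the trajectories of \eqref{eq:sys} on $[0,k]$ form a
vector space with free coordinates $(\xi_j,d_j)_{j\le k}$. We call such a
trajectory \emph{hidden} if $y_0=\dots=y_k=0$. Working with hidden trajectories
makes it unnecessary to decouple the unknown input.

\begin{lem}[Hidden Trajectories]\label{lem:hidden}
(a) An observer with finite energy gain or finite peak gain has $e_j=x_j$,
$j\le k$, on every hidden trajectory.

(b) Let $e_k$ be a linear function of the trajectory on $[0,k]$, with
coefficients determined by the schedule up to time $k$. If $e_k=x_k$ on hidden
trajectories, then $e_k$ is the error at time $k$ of a linear observer.

(c) If $(x_j,d_j)$ is hidden with noise $\xi$, and $\phi_{-1},\dots,\phi_k$ are
scalars, then $(\phi_jx_j,\phi_jd_j)$ is hidden with noise
\begin{equation}\label{eq:mod}
\xi'_j=\Phi_j\xi_j+(\phi_j-\phi_{j-1})Ex_j,
\end{equation}
where $\Phi_j\triangleq\diag(\phi_{j-1}I_n,\phi_jI_l)$ and
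$Ex\triangleq(x,0)$.
\end{lem}

For a nonempty set of times $\cJ\subseteq[0,k]$, the \emph{ramp on $\cJ$} is
the sequence $\phi_j=|\{i\in\cJ:i\le j\}|/|\cJ|$. It rises from $\phi_{-1}=0$
to $\phi_k=1$ in equal steps, taken at the times in $\cJ$.

\subsection{Discounted Energy}
Given $\gamma\ge1$, we put
\[
\mu\triangleq1-\frac1{2\gamma},\qquad
[f]_k\triangleq\sum_{j=0}^k\mu^{k-j}\|f_j\|^2,\qquad [f]_{-1}\triangleq0.
\]
Bernoulli's inequality gives $\mu^\gamma\ge\frac12$. Moreover,
$[f]_k\le2\gamma\|f\|_{\infty,k}^2$, and summing
$\|f_j\|^2=[f]_j-\mu[f]_{j-1}$ gives
\begin{equation}\label{eq:undo}
\|f\|_{2,k}^2=[f]_k+(1-\mu)\textstyle\sum_{j<k}[f]_j .
\end{equation}
Hence, if $[f]_k\le c[\xi]_k$ for all $k$, then
$\|f\|_{2,k}^2\le c\|\xi\|_{2,k}^2$. The next lemma combines exponential
weighting \cite{DV} with the row-by-row extension argument associated with the
theorems of Arveson and Parrott \cite{Arv,Par}.

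\begin{lem}[Fading $\Hinf$-Observer]\label{lem:fade}
If some observer has energy gain at most $\gamma$, where $\gamma\ge1$, then
there is a linear observer $\hat x^a$ whose error satisfies
\begin{equation}\label{eq:fade}
[e^a]_k\le4\gamma^2[\xi]_k\le8\gamma^3\|\xi\|_{\infty,k}^2
\quad\text{for all }k.
\end{equation}
Its energy gain is at most $2\gamma$ and its peak gain is at most
$3\gamma^{3/2}$.
\end{lem}

\subsection{Three Matrix Facts}
The first fact is a block version of the little Grothendieck theorem
\cite{Pis}. We will use it to select columns, following Bourgain and Tzafriri
(see \cite{Tro}).

\begin{lem}[Weights]\label{lem:weights}
If $K=[K_0\ \cdots\ K_k]$ satisfies $\|K\xi\|\le\rho\|\xi\|_{\infty,k}$ for all
$\xi$, then there are $\pi_j\ge0$ with $\sum_j\pi_j\le3\rho^2$ and
$\|K\xi\|^2\le\sum_j\pi_j\|\xi_j\|^2$ for all $\xi$.
\end{lem}

The second expresses two known properties of least-squares filtering of a
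signal in white noise: the filtered error has bounded energy gain \cite{HK},
and its covariance is at most that of the signal.

\begin{lem}[Causal Blending]\label{lem:blend}
Let $M$ have block rows $M_1,\dots,M_h$, and let $\Lambda>0$. There is a block
lower triangular $W$, whose $k$th block row depends only on $\Lambda$ and
$M_1,\dots,M_k$, such that $\|W\|\le1$, $\|WM\|\le\Lambda$, and the $k$th block
rows of $WM$ and of $\Lambda(I-W)$ have norm at most $\|M_k\|$.
\end{lem}

The third collects two standard constructions of small power sums, a random one
and Montgomery's example based on Gauss sums \cite[Ch.~5]{Mon}.

\begin{lem}[Nearly Orthogonal Orbits]\label{lem:orbit}
For real $q\ge2$ and integer $h\ge2$, there are an orthogonal
$U\in\R^{m\times m}$ and a unit vector $a\in\R^m$ with $m\le5q^2\ln(2h)$ and
$|a^\top U^ja|\le1/q$ for $1\le j<h$. If $h\le q^4$, one can instead take
$m\le8q^2$.
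\end{lem}

\section{Limits of Simultaneous Optimality}
\subsection{Arbitrary Observers}
We begin with an obstruction that no choice of observer structure can remove.

\begin{thm}[Lower Bound for All Observers]\label{thm:lowall}
Let $\alpha\ge1$, and let $\tau\ge72\alpha^2$ be an integer. There is a system
with $n=3$, $N=2$, $l=1$ and $p=0$ for which one constant-gain observer has
energy gain at most $5\tau$, another has peak gain at most $3\tau$, and every
observer with peak gain at most $3\alpha\tau$ has energy gain at least
$\tau^{3/2}/(60\alpha)$.
\end{thm}

For instance, take $\alpha=\sqrt\tau/301$ with $\tau$ large. Then every
observer with energy gain at most $5\tau$, and hence every $\Hinf$-optimal one,
has a peak gain at least $\sqrt\tau/301$ times the smallest possible. So under
parameter variation, three states suffice for $\Hinf$-optimality to cost an
unbounded factor in radius.

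The bound is attained, up to constants, by Algorithm~\ref{alg}. With
$h=\lfloor\gamma\rfloor$, it uses the following norm of $(\xi_0,\dots,\xi_k)$:
\begin{equation}\label{eq:omega}
\omega_k(\xi)\triangleq\max\Big\{\max_{j\ge0,\ k-h<j\le k}\|\xi_j\|,\
\sqrt{[\xi]_k/(2\gamma)}\Big\}.
\end{equation}
The algorithm saturates the difference between two estimates at a level that is
learned from the data. Adaptive saturation also underlies the stubborn
observers of \cite{AZ}, where it acts on the output injection to reject
outliers.

\begin{algorithm}[t]\small
\caption{Fusion by Adaptive Saturation}\label{alg}
\begin{algorithmic}[1]
\State Initialize: $\bar\rho=66\rho$; $t_{-1}=0$;
\For{$k=0,1,2,\dots$}
\State Compute $\hat x^a_k$ from Lemma~\ref{lem:fade};
\State Choose a trajectory that minimizes $\omega_k$ among those with
outputs $y_0,\dots,y_k$, and let $\hat x^b_k$ be its final state;
\State Find the solution $t_k\ge0$ of $t_k^2=\mu t_{k-1}^2+\gamma^{-3}q_k^2$,
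where $q_k=(\|\hat x^a_k-\hat x^b_k\|-\alpha\bar\rho t_k)_+$;
\State Let $\hat x_k$ be the projection of $\hat x^a_k$ onto the ball with
center $\hat x^b_k$ and radius $\alpha\bar\rho t_k$;
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}[Matching Nonlinear Observer]\label{thm:upall}
Let $\alpha,\gamma\ge1$. Suppose that \eqref{eq:sys} has an observer with
energy gain at most $\gamma$ and an observer with peak gain at most $\rho$.
Then Algorithm~\ref{alg} has peak gain at most $264\alpha\rho$ and energy gain
at most $(4+\sqrt{2\gamma}/\alpha)\gamma$.
\end{thm}

\subsection{Linear Observers}
A linear observer faces a second obstruction. It may need one vector
measurement in many different directions at many later times, and linearity
then forces it to repeat the noise in that measurement at all of these times.

\begin{thm}[Lower Bound for Linear Observers]\label{thm:lowlin}
Let $\alpha\ge1$, and let $\tau\ge(64\alpha)^2$ be an integer. Put $\psi=1$ if
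$\alpha\ge\tau^{1/4}$, and $\psi=\ln(2\tau)$ otherwise. There are a number
$\rho$ and a system with $N=2$, $p=0$ and $n=O(\psi\tau)$ for which one
constant-gain observer has energy gain at most $5\tau$, another has peak gain
at most $\rho$, and every linear observer with peak gain at most $\alpha\rho$
has energy gain at least
\[
10^{-6}\,\tau^2\alpha^{-7/3}\psi^{-1/2}.
\]
\end{thm}

\begin{thm}[Matching Linear Observer]\label{thm:uplin}
Let $1\le\alpha\le\sqrt\gamma$ and
$\beta\triangleq\sqrt\gamma/\alpha+\gamma/\alpha^{7/3}$. Suppose that
\eqref{eq:sys} has an observer with energy gain at most $\gamma$ and a linear
observer with peak gain at most $\rho$. Then it has a linear observer with peak
gain at most $131\alpha\rho$ and energy gain at most $48\beta\gamma$.
\end{thm}

The construction explains the exponent $7/3$. By Lemma~\ref{lem:fade}, only the
case $\rho<\gamma^{3/2}/\alpha$ needs work. We first cut the memory of the
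peak-gain observer to $h$ steps, relying on $\hat x^a$ for older information.
This costs a factor of order $(\gamma/h)^{3/2}$ in radius. We then blend the
result with $\hat x^a$ over blocks of $h$ steps, at a cost of order
$\rho\sqrt h/(\beta\gamma)+\sqrt\gamma/\beta$. The main point of the proof is
that the two costs add and do not multiply. Both are $O(\alpha)$ for
$h\approx\gamma\alpha^{-2/3}$ and the stated $\beta$.

The four theorems answer the first part of Problem~\ref{prob}.

\begin{cor}[Trade-Off Laws]\label{cor}
For $\gamma\ge1$ and $\alpha\ge264$,
\begin{align*}
\beta_{\rm all}(\alpha,\gamma)&\asymp1+\sqrt\gamma/\alpha,\\
\beta_{\rm lin}(\alpha,\gamma)&\asymp1+\sqrt\gamma/\alpha+\gamma/\alpha^{7/3}
\quad\text{if }\alpha\ge\gamma^{1/4}.
\end{align*}
For $264\le\alpha<\gamma^{1/4}$, the second relation holds with its lower bound
divided by $\sqrt{\ln(2\gamma)}$. Moreover,
\[
\ell_{\rm all}(\gamma)\asymp\gamma^{1/4},\qquad
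\ell_{\rm lin}(\gamma)\asymp\gamma^{3/10}.
\]
\end{cor}

\subsection{Centroids That Use the Noise Bound}
Suppose now that guarantees are required only for noise obeying a given bound.
Part (a) below is elementary, and its factor two is the familiar one for
estimates that lie in the uncertainty set \cite{MV}. Part (b) shows that this
factor is a threshold.

\begin{thm}[Threshold at Two]\label{thm:two}
(a) Let $\hat x^{(1)}$ and $\hat x^{(2)}$ be observers, and suppose that
$\|e^{(2)}_k\|\le\delta_k$ for all admissible noise, with known $\delta_k$. Let
$\hat x_k$ be the projection of $\hat x^{(1)}_k$ onto the ball with center
$\hat x^{(2)}_k$ and radius $\delta_k$. Then, for all admissible noise,
\[
\|e_k\|\le\min\{\|e^{(1)}_k\|,\,2\delta_k\}.
\]
(b) For each $\varepsilon\in(0,1]$ there are arbitrarily large $\tau$, each
with a number $\rho$ and a system with $n=3$, $N=2$, $l=1$ and $p=0$, such that
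the following holds. One constant-gain observer has energy gain at most
$5\tau$, and another has peak gain at most $\rho$. Yet any observer with
$\|e\|_\infty\le(2-\varepsilon)\rho$ whenever $\|\xi\|_\infty\le1$ has
$\|e\|_2\ge(\varepsilon\tau/8)^{3/2}$ on a trajectory with
$\|\xi\|_2=\|\xi\|_\infty=1$.
\end{thm}

\begin{rem}
Part (a) removes the compromise in \cite[Remark~1]{KY}. If any gain there has
convergent radii, one can run it next to the $\Hinf$-optimized gain and
project. The result has fixed order, keeps the optimized $\Hinf$ performance on
admissible noise, and has convergent radii $2\delta_k$. By
Theorem~\ref{thm:lowall}, no general constant-factor guarantee is possible
unless the noise bound enters the centroid.
\end{rem}

\section{Extremal Examples}\label{sec:ex}
Both examples depend on integers $\tau\ge h\ge2$ and on a number $\nu\ge1$. We
put $c\triangleq\sqrt{\tau/h}$ and $\vartheta\triangleq1-1/h$.

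\emph{Example 1} (for Theorems~\ref{thm:lowall} and~\ref{thm:two}). The state
is $x=(s,b,g)\in\R^3$, the output is $y=b/\nu+v$, and
\[
A^1=\begin{bmatrix}1-\frac1{2\tau}&0&0\\0&0&0\\0&0&\vartheta\end{bmatrix},
\qquad
A^2=\begin{bmatrix}0&0&0\\1&0&0\\0&c&0\end{bmatrix}.
\]
Under $A^1$, noise accumulates in $s$. Two steps of $A^2$ move it through $b$,
where it is measured once, into $g$, where it stays for about $h$ steps. A
small radius requires trusting that single measurement. Trusting it repeats its
noise about $h$ times.

\emph{Example 2} (for Theorem~\ref{thm:lowlin}). Assume $h^{3/2}\ge\tau$ and
set $\nu=h/c=h^{3/2}/\sqrt\tau\ge1$. Let $U\in\R^{m\times m}$ be orthogonal,
and let $a\in\R^m$ be a unit vector. Now $s,b,g\in\R^m$ evolve as in Example~1,
with $\vartheta$ replaced by $\vartheta U$ and the other entries multiplied by
$I_m$. We add a delay line $r\in\R^\tau$ and a scalar $z$, whose noise-free
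updates in both constituents are
\[
r_1^+=0,\qquad r_{i+1}^+=r_i\ \ (1\le i<\tau),\qquad z^+=\sqrt\tau\,r_\tau .
\]
Thus $n=3m+\tau+1$. The outputs are
\[
y'=b/\nu+v',\qquad y''=h^{-3/2}\big(z-\sqrt h\,a^\top g\big)+v''.
\]
To recover $z$ from $y''$, an observer needs $a^\top g$. Because $g$ rotates,
this is a different component of the earlier measurement $y'$ at each step.

\begin{lem}[Reference Observers]\label{lem:ref}
In both examples, \eqref{eq:const} with $L=0$ has energy gain at most $5\tau$.
Another constant gain has peak gain at most
$(4\tau^2+\nu^2+\max\{h,c\nu+1\}^2)^{1/2}$ in Example~1, and at most $4h^{3/2}$
in Example~2.
\end{lem}

The proof exhibits a common quadratic Lyapunov function for $A^1$ and $A^2$, so
the losses are not caused by any failure of detectability. An attack channel
can also be included. If a sensor reading $g+d$ plus noise is added to
Example~1, the proofs of Theorems~\ref{thm:lowall} and~\ref{thm:two}(b) apply
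unchanged with $d=-g$.

\section{Conclusion}
For polytopic LPV systems, a centroid that ignores the noise bound cannot in
general be nearly optimal in both $\Hinf$ gain and radius. The worst-case joint
loss has order $\gamma^{1/4}$ among all observers and $\gamma^{3/10}$ among
linear ones. With the noise bound available, the loss falls to a factor two in
radius, and no smaller factor keeps the $\Hinf$ loss bounded. We have not
optimized the other constants. It remains open whether fixed-order observers
attain the two exponents, and where the linear exponent lies between $1/4$ and
$3/10$ when the state dimension $n\ge3$ is fixed.

\section*{Appendix: Proofs}
\subsection{Proof of Lemma \ref{lem:hidden}}
(a) The error vanishes on the zero trajectory, so the observer returns zero on
zero data.

(b) The linear function $x_k-e_k$ vanishes on the kernel of the map from
trajectories to $(y_0,\dots,y_k)$. It is therefore a linear function of these
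outputs, and we take it as $\hat x_k$.

(c) Multiplying the output equation by $\phi_j$ gives $v'_j=\phi_jv_j$. The
state equation gives $w'_{j-1}=\phi_jx_j-\phi_{j-1}(x_j-w_{j-1})$, which also
holds for $j=0$ because $w_{-1}=x_0$. \qed

\subsection{Proof of Lemma \ref{lem:fade}}
Take a hidden trajectory on $[0,k]$ and $\phi_j=\mu^{(k-j)/2}$. Then
$\|\Phi_j\|\le\phi_j$ and $0\le\phi_j-\phi_{j-1}\le\phi_j/(2\gamma)$. By
Lemma~\ref{lem:hidden}(a),(c),
\[
[x]_k^{1/2}\le\gamma\|\xi'\|_{2,k}\le\gamma[\xi]_k^{1/2}+\tfrac12[x]_k^{1/2},
\]
so that
\begin{equation}\label{eq:hid}
[x]_k\le4\gamma^2[\xi]_k\quad\text{on hidden trajectories.}
\end{equation}
Suppose that $e^a_0,\dots,e^a_{k-1}$ have been constructed and satisfy
\eqref{eq:fade}. The quadratic form
$Q\triangleq4\gamma^2[\xi]_k-\mu[e^a]_{k-1}$ on trajectories $\theta$ is then
positive semidefinite, so $Q(\theta)=\|R\theta\|^2$ for some matrix $R$. On the
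hidden subspace $\mathcal N$ we have $e^a_j=x_j$ for $j<k$, and \eqref{eq:hid}
gives $\|x_k\|^2\le Q$. Thus $R\theta\mapsto x_k$ is a well-defined linear
contraction on $R\mathcal N$. Extend it by zero on the orthogonal complement,
and define $e^a_k$ as the value of the extension at $R\theta$.

By Lemma~\ref{lem:hidden}(b), this is the error of a linear observer. It
satisfies $\|e^a_k\|^2\le Q$, which is \eqref{eq:fade} at time $k$. The two
gain bounds follow from \eqref{eq:undo} and $\|e^a_k\|^2\le[e^a]_k$. \qed

\subsection{Proof of Lemma \ref{lem:weights}}
Let $\sigma^2$ be the maximum of $\tr(KXK^\top)$ over $X\succeq0$ whose
diagonal blocks satisfy $\tr X_{jj}\le1$. This semidefinite program is strictly
feasible. By duality, there are $\pi_j\ge0$ with $\sum_j\pi_j=\sigma^2$ and
$K^\top K\preceq\diag(\pi_jI)$. It remains to bound $\sigma$.

Let $\xi$ be a centered Gaussian vector with an optimal covariance $X$, so that
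$\mathbb E\|\xi_j\|^4\le3$. Write $\xi=\xi'+\xi''$, where $\xi'_j$ is the
projection of $\xi_j$ onto the centered ball of radius $R=\sqrt3/2$. Since
$(t-R)_+\le t^2/(4R)$, we have $\mathbb E\|\xi''_j\|^2\le\frac14$, and hence
$\mathbb E\|K\xi''\|^2\le\sigma^2/4$. Also $\|K\xi'\|\le R\rho$. The triangle
inequality gives $\sigma\le R\rho+\sigma/2$, that is, $\sigma^2\le3\rho^2$.
\qed

\subsection{Proof of Lemma \ref{lem:blend}}
Factor $\Sigma\triangleq I+MM^\top/\Lambda^2=T\Delta T^\top$, where $T$ is
block lower triangular with identity diagonal blocks and
$\Delta=\diag(\Delta_k)$. The $\Delta_k$ are Schur complements in the leading
submatrices of $\Sigma\succeq I$, so $I\preceq\Delta_k\preceq\Sigma_{kk}$. Put
$W\triangleq\Delta^{-1}T^{-1}$. Its $k$th block row depends only on the leading
$k\times k$ blocks of $\Sigma$. We have
\[
WW^\top+\Lambda^{-2}(WM)(WM)^\top=W\Sigma W^\top=\Delta^{-1}\preceq I,
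\]
which gives the first two bounds. Next,
\begin{multline*}
(I-W)(I-W)^\top+\Lambda^{-2}(WM)(WM)^\top\\ =I-W-W^\top+\Delta^{-1}.
\end{multline*}
Since $W_{kk}=\Delta_k^{-1}$, the $k$th diagonal block of the right side is
$I-\Delta_k^{-1}\preceq\Delta_k-I\preceq M_kM_k^\top/\Lambda^2$. This gives the
bounds on the rows. \qed

\subsection{Proof of Lemma \ref{lem:orbit}}
Let $U$ be block diagonal, with $J$ planar rotations through angles
$\theta_1,\dots,\theta_J$, and let each block of $a$ be $(J^{-1/2},0)$. Then
$m=2J$ and $a^\top U^ja=J^{-1}\sum_t\cos(j\theta_t)$.

For independent uniform angles and $j\ge1$, Hoeffding's inequality bounds the
probability of $|a^\top U^ja|>1/q$ by $2\exp(-J/(2q^2))$. With
$J=\lceil2q^2\ln(2h)\rceil$, a union bound over $1\le j<h$ proves the first
claim.

For the second claim, choose a prime $P\in[2q^2,4q^2]$ and a multiplicative
character $\chi$ modulo $P$ of order $P-1$. Put $J=P-1$ and
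$\exp(\mathrm i\theta_t)=\chi(t)\exp(2\pi\mathrm it/P)$. The Gauss sum
$\sum_t\chi^j(t)\exp(2\pi\mathrm ijt/P)$ has modulus $0$, $1$ or $\sqrt P$,
unless both $P$ and $P-1$ divide $j$. Since $h\le q^4\le P(P-1)$ and $P\ge8$,
we obtain $|a^\top U^ja|\le\sqrt P/(P-1)\le1/q$ for $1\le j<h$. \qed

\subsection{Proof of Lemma \ref{lem:ref}}
Let $S$ be diagonal, with weights $2\tau$, $\tau+1$ and $h$ on $s$, $b$ and
$g$. In Example~2, add the weights $2\tau+1-i$ on $r_i$ and $1$ on $z$. A
direct check gives $(A^i)^\top SA^i\preceq S-I$ for $i=1,2$. By convexity, the
same holds for every $A_k$. With $\sigma=2\tau$ we have
$I\preceq S\preceq\sigma I$, so $V_k=x_k^\top Sx_k$ satisfies
\begin{align*}
V_{k+1}&\le(1+\tfrac1{2\sigma})(V_k-\|x_k\|^2)+(1+2\sigma)\sigma\|w_k\|^2\\
&\le V_k-\tfrac12\|x_k\|^2+3\sigma^2\|w_k\|^2 .
\end{align*}
Summing, and using $V_0\le\sigma\|w_{-1}\|^2$ and $V_k\ge\|x_k\|^2$, gives
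$\|x\|_{2,k}\le\sqrt6\,\sigma\|\xi\|_{2,k}\le5\tau\|\xi\|_{2,k}$. For $L=0$ we
have $e=x$, which proves the first claim.

The second gain adds $\nu$ times the innovation of $y$ (or $y'$) to the
estimate of $b$. In Example~2, it also adds $h^{3/2}$ times the innovation of
$y''$ to the estimate of $z$. Let $\|\xi\|_\infty\le1$, and mark the components
of the error by superscripts. All of them have norm at most $1$ at time $0$.
Afterwards, $e^b$ is $-\nu$ times the noise of the first output, so
$\|e^b_k\|\le\nu$. Moreover,
\begin{align*}
\|e^s_{k+1}\|&\le(1-\tfrac1{2\tau})\|e^s_k\|+1,\\
\|e^g_{k+1}\|&\le\max\{\vartheta\|e^g_k\|,c\nu\}+1 .
\end{align*}
By induction, $\|e^s_k\|\le2\tau$ and $\|e^g_k\|\le\max\{h,c\nu+1\}$. This
settles Example~1.

In Example~2, $\nu\le h$ and $\|e^g_k\|\le h+1$. The delay line is a
contraction whose $\tau$th power vanishes, so $\|e^r_k\|\le\tau$. For $k\ge1$,
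$e^z_k=\sqrt h\,a^\top e^g_k-h^{3/2}v''_k$, so $|e^z_k|\le\frac52h^{3/2}$.
Using $\tau\le h^{3/2}$ and $h\ge2$, we obtain
$\|e_k\|^2\le(4+\frac12+\frac98+1+\frac{25}4)h^3<16h^3$. \qed

\subsection{Proof of Theorem \ref{thm:lowall}}
Consider Example~1 with $1\le\nu\le\tau/2$. Use $A^2$ at times $2\tau$ and
$2\tau+1$, and $A^1$ at all other times. Put $k_*\triangleq2\tau+1$ and
$k_j\triangleq k_*+1+j$ for $j\ge0$. We compare two trajectories.

In the first, $x_0=0$, and the $s$-component of $w_k$ is
$\frac12+\frac k{4\tau}\le1$ for $0\le k<2\tau$. Also $v_{k_*}=-1$, and all
other noise is zero, so $\|\xi\|_\infty\le1$. Then $s_k=k/2$ for $k\le2\tau$,
the state $b$ vanishes except for $b_{k_*}=\tau$, and
$g_{k_j}=c\tau\vartheta^j$. The output vanishes except for
$y_{k_*}=\tau/\nu-1$.

In the second, $x\equiv0$ and the only noise is $v_{k_*}=\tau/\nu-1$. The
outputs of the two trajectories agree, and hence so do the estimates.

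Let $0<\epsilon<1$, and suppose that $\|e\|_\infty\le(1-\epsilon)c\tau$ on the
first trajectory. For the more than $\epsilon h/2$ integers
$j\in[0,\epsilon h/2]$ we have $\vartheta^j\ge1-\epsilon/2$, and thus
$\|\hat x_{k_j}\|\ge\epsilon c\tau/2$. Since $c\sqrt h=\sqrt\tau$, the second
trajectory has
\begin{equation}\label{eq:two}
\|e\|_2\ge(\epsilon\tau/2)^{3/2},\qquad\|\xi\|_2=\|\xi\|_\infty=\tau/\nu-1 .
\end{equation}

Now choose $h=\lfloor\tau/(36\alpha^2)\rfloor\ge2$ and $\nu=\tau/c$. Then
$h\ge\tau/(54\alpha^2)$, so $6\alpha\le c\le7.5\alpha$. Lemma~\ref{lem:ref}
gives reference observers with energy gain at most $5\tau$ and peak gain at
most $3\tau$. An observer with peak gain at most $3\alpha\tau\le c\tau/2$
satisfies \eqref{eq:two} with $\epsilon=\frac12$. Its energy gain is therefore
at least $\tau^{3/2}/(8c)\ge\tau^{3/2}/(60\alpha)$. \qed

\subsection{Proof of Theorem \ref{thm:upall}}
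\emph{Step 1: The error of $\hat x^b$.} We claim that
$\|x_k\|\le33\rho\,\omega_k(\xi)$ on hidden trajectories. For $k<h$, this
follows from Lemma~\ref{lem:hidden}(a). For $k\ge h$, \eqref{eq:hid} and
$\mu^h\ge\frac12$ give $\sum_{k-h<j\le k}\|x_j\|^2\le8\gamma^2[\xi]_k$. Hence
the set $\cJ$ of those $j\in(k-h,k]$ with $\|x_j\|^2\le16\gamma^2[\xi]_k/h$ has
at least $h/2$ elements. Apply \eqref{eq:mod} with the ramp on $\cJ$. The new
hidden trajectory ends in $x_k$, and its noise vanishes for $j\le k-h$. Since
$h\ge\gamma/2$,
\[
\|\xi'\|_{\infty,k}\le\omega_k(\xi)+8\gamma h^{-3/2}[\xi]_k^{1/2}
\le33\,\omega_k(\xi).
\]
Lemma~\ref{lem:hidden}(a) now proves the claim.

From here on, $\omega_k$ denotes the norm \eqref{eq:omega} of the true noise.
The minimum in Algorithm~\ref{alg} exists, because the noise sequences
compatible with the data form an affine subspace. The difference between the
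true and the chosen trajectory is hidden, and its noise has norm at most
$2\omega_k$. Therefore
\begin{equation}\label{eq:b}
\|x_k-\hat x^b_k\|\le\bar\rho\,\omega_k .
\end{equation}
By \eqref{eq:omega}, we also have $\omega_k\le\|\xi\|_{\infty,k}$ and
$\omega_k^2\le2[\xi]_k$.

The equation for $t_k$ has a unique nonnegative solution, since its left side
increases from $0$ to $\infty$ and its right side is continuous, nonnegative
and nonincreasing. By construction, $[q]_k=\gamma^3t_k^2$ and
$\|\hat x_k-\hat x^a_k\|=q_k$. By \eqref{eq:b},
\begin{equation}\label{eq:good}
q_k\le\|e^a_k\|\quad\text{whenever }\alpha t_k\ge\omega_k .
\end{equation}

\emph{Step 2: Peak gain.} Let $\eta=\|\xi\|_{\infty,k}$, and let $i$ be the
last index in $[-1,k]$ with $t_i\le\eta$. Then \eqref{eq:good} applies at all
times in $(i,k]$. By \eqref{eq:fade},
$t_k^2\le\eta^2+\gamma^{-3}[e^a]_k\le9\eta^2$. Hence
$\|e_k\|\le\bar\rho\eta+\alpha\bar\rho t_k\le264\alpha\rho\eta$.

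\emph{Step 3: Energy gain.} Put $q'_j=q_j$ if $\alpha t_j<\omega_j$, and
$q'_j=0$ otherwise. If $i$ is the last time in $[0,k]$ with
$\alpha t_i<\omega_i$, then
\[
[q']_k=\mu^{k-i}[q']_i\le\mu^{k-i}\gamma^3t_i^2
\le\frac{2\gamma^3}{\alpha^2}\mu^{k-i}[\xi]_i
\le\frac{2\gamma^3}{\alpha^2}[\xi]_k .
\]
If there is no such time, then $[q']_k=0$. So \eqref{eq:undo} gives
$\|q'\|_{2,k}\le\sqrt2\,\gamma^{3/2}\alpha^{-1}\|\xi\|_{2,k}$. Finally,
$\|e_j\|\le\|e^a_j\|+q_j\le2\|e^a_j\|+q'_j$ by \eqref{eq:good}, and
Lemma~\ref{lem:fade} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lowlin}}
Put $h=\lfloor\tau(40\alpha)^{-2/3}\rfloor$ and $q=c^3=(\tau/h)^{3/2}$. The
number being rounded is at least $\tau^{2/3}\ge3$, so $h$ is at least three
quarters of it. Hence $40\alpha\le q\le64\alpha\le\sqrt\tau$, which gives
\[
h^{3/2}\ge\tau,\qquad h\ge\tau/(16\alpha^{2/3}).
\]
Take $U$ and $a$ from Lemma~\ref{lem:orbit}. If $\alpha\ge\tau^{1/4}$, then
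$h\le q^4$, so in both cases $m\le8q^2\psi\le8\psi\tau$. We use Example~2 with
$\rho=4h^{3/2}$. Lemma~\ref{lem:ref} supplies the reference observers.

Consider a linear observer with peak gain at most
$\alpha\rho\le\tau^{3/2}/10$, under the schedule from the proof of
Theorem~\ref{thm:lowall}. On data whose only nonzero entry up to time $k_i$ is
$y'_{k_*}$, its estimate of $z_{k_i}$ equals $f_i^\top y'_{k_*}$ for a fixed
$f_i\in\R^m$. We bound $\|f_i\|$ from below for each $0\le i<h$, using a
trajectory on $[0,k_i]$ with $x_0=0$ and three sources of noise.

First, drive $s$ as in the proof of Theorem~\ref{thm:lowall}, along the unit
vector $U^{-i}a$. Then $b$ vanishes except for $b_{k_*}=\tau U^{-i}a$, the
state $g$ vanishes before $k_0$, and
\[
\sqrt h\,a^\top g_{k_j}=\tau^{3/2}\vartheta^j\,a^\top U^{j-i}a .
\]
Second, for $t=1,\dots,\tau$, let the process noise add $\vartheta^i$ to the
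cell $r_t$ in the transition to time $k_i-1-\tau+t$. This creates one pulse
that grows as it travels. It gives $z_{k_i}=\tau^{3/2}\vartheta^i$, and $z_k=0$
for $k<k_i$.

The noise-free part of $y''$ is now zero before $k_0$, and it cancels exactly
at $k_i$. At the times $k_j$ with $0\le j<i$, its modulus is at most
$q\,|a^\top U^{i-j}a|\le1$. As the third source, we choose $v''$ to cancel it.

This trajectory has $\|\xi\|_{\infty,k_i}\le\sqrt3$, and its only nonzero
output is $y'_{k_*}=(\tau/\nu)U^{-i}a$. Since
$\vartheta^i\ge(1-1/h)^{h-1}\ge\exp(-1)$, the bound on the peak gain implies
\[
\frac\tau\nu\|f_i\|\ge\Big(\exp(-1)-\frac{\sqrt3}{10}\Big)\tau^{3/2}
\ge\frac{\tau^{3/2}}6 .
\]
Thus $\|f_i\|\ge\nu\sqrt\tau/6=h^{3/2}/6$.

Finally, let $\Gamma$ be the energy gain of the observer. Take $x\equiv0$, with
a unit vector $v'_{k_*}=u$ as the only noise. Then
$\sum_{i<h}(f_i^\top u)^2\le\Gamma^2$. Summing over an orthonormal basis of
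$\R^m$ gives $h^4/36\le m\Gamma^2$. Therefore
\[
\Gamma\ge\frac{h^2}{6\sqrt m}
\ge\frac{\tau^2\alpha^{-7/3}}{6\cdot256\cdot64\sqrt{8\psi}}
\ge\frac{10^{-6}\tau^2}{\alpha^{7/3}\sqrt\psi}.
\]
This is the stated bound. \qed

\subsection{Proof of Theorem \ref{thm:uplin}}
Note that $\beta\ge1$. If $\alpha\rho\ge\gamma^{3/2}$, the observer $\hat x^a$
of Lemma~\ref{lem:fade} already suffices. Assume therefore that
$\rho<\gamma^{3/2}/\alpha$, and put
\[
h=\lfloor\gamma\alpha^{-2/3}\rfloor,\qquad\kappa=5h^{-3/2},\qquad
\Lambda=\beta\gamma .
\]
Then $1\le h\le\gamma$ and $h\ge\frac12\gamma\alpha^{-2/3}$. Together with
$\alpha\le\sqrt\gamma$ and the definition of $\beta$, this gives
\begin{equation}\label{eq:par}
\begin{gathered}
(\gamma/h)^{3/2}\le3\alpha,\qquad \gamma\kappa\le15,\\
\gamma^{3/2}/\Lambda\le\alpha,\qquad
\rho\sqrt h/\Lambda\le\gamma\alpha^{-4/3}/\beta\le\alpha .
\end{gathered}
\end{equation}

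\emph{Step 1: Shortening the memory.} Fix $k$. The error at time $k$ of the
given linear observer is linear in $(\xi,d)$ and vanishes when $\xi=0$. It thus
has the form $K\xi$, with $K$ as in Lemma~\ref{lem:weights}. If $k\ge h$, let
$\cJ$ be the set of $j\in(k-h,k]$ with $\pi_j\le6\rho^2/h$. It has at least
$h/2$ elements. With the ramp on $\cJ$, define
\[
F_k\xi\triangleq\sum_{j\le k}K_j\Phi_j\xi_j,\qquad
Z_kx\triangleq\frac1{|\cJ|}\sum_{j\in\cJ}K_jEx_j .
\]
If $k<h$, put $F_k=K$ and $Z_k=0$. In both cases, $F_k$ and $Z_k$ are
determined by the schedule up to time $k$ and act only on the samples in
$(k-h,k]$. They satisfy
\begin{equation}\label{eq:FZ}
\|F_k\xi\|\le\rho\|\xi\|_{\infty,k},\qquad
\|Z_k\|\le\frac2h\sqrt{\frac{6\rho^2}h}\le\kappa\rho .
\end{equation}
On hidden trajectories, Lemma~\ref{lem:hidden}(a),(c) gives
$x_k=F_k\xi+Z_kx$ and $e^a=x$. Hence
\begin{equation}\label{eq:rep}
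x_k=F_k\xi+Z_ke^a\quad\text{on hidden trajectories.}
\end{equation}

\emph{Step 2: Blending.} Divide the time axis into consecutive blocks of $h$
steps. For a block $\cB$, let $\cB^+$ be its union with the preceding block, if
there is one. Stack $F_k$ and $Z_k$, $k\in\cB$, into matrices $F$ and $Z$ that
act on the samples in $\cB^+$. We apply Lemma~\ref{lem:blend} to
\[
M\triangleq\begin{bmatrix}F&Z/\kappa\end{bmatrix},
\]
whose block rows have norm at most $\sqrt2\rho$ by \eqref{eq:FZ}. Including $Z$
in $M$ is what will keep the two costs additive. Define
\begin{equation}\label{eq:e}
e_\cB\triangleq W(F\xi+Ze^a)+(I-W)e^a_\cB .
\end{equation}
Since $W$ is block lower triangular with causally determined rows, $e_k$
depends only on the trajectory and the schedule up to time $k$. By
\eqref{eq:rep}, it equals $x_k$ on trajectories hidden on $[0,k]$. By
Lemma~\ref{lem:hidden}(b), $e$ is the error of a linear observer. To bound its
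gains up to a time $k$, we may set all later noise to zero.

\emph{Step 3: Energy gain.} The first term in \eqref{eq:e} is $WM$ applied to
$(\xi_{\cB^+},\kappa e^a_{\cB^+})$. Therefore
\[
\|e_\cB\|\le\Lambda\big(\|\xi_{\cB^+}\|+\kappa\|e^a_{\cB^+}\|\big)
+2\|e^a_\cB\| .
\]
Each time lies in at most two of the sets $\cB^+$, and
$\|e^a\|_2\le2\gamma\|\xi\|_2$. By \eqref{eq:par}, the energy gain is at most
$\sqrt2\Lambda(1+2\gamma\kappa)+4\gamma\le48\beta\gamma$.

\emph{Step 4: Peak gain.} Let $\|\xi\|_\infty\le1$. Then
$\|F\xi\|\le\rho\sqrt h$. Applying \eqref{eq:fade} at the end of $\cB$, with
$\mu^{2h}\ge\frac14$, gives $\|e^a_{\cB^+}\|^2\le32\gamma^3$. The row of
\eqref{eq:e} for time $k$ reads
\[
e_k=F_k\xi+(I-W)_k(e^a_\cB-F\xi)+(WZ)_ke^a .
\]
By Lemma~\ref{lem:blend}, $\|(I-W)_k\|\le\sqrt2\rho/\Lambda$ and
$\|(WZ)_k\|\le\sqrt2\kappa\rho$. Hence
\[
\frac{\|e_k\|}\rho\le1+\frac{8\gamma^{3/2}}\Lambda
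+\frac{\sqrt2\,\rho\sqrt h}\Lambda+40\Big(\frac\gamma h\Big)^{3/2},
\]
which is at most $131\alpha$ by \eqref{eq:par}. \qed

\subsection{Proof of Corollary \ref{cor}}
For the upper bounds, apply Theorem~\ref{thm:upall} with $\alpha/264$ and
Theorem~\ref{thm:uplin} with $\min\{\alpha/131,\sqrt\gamma\}$ in place of
$\alpha$.

For the lower bounds, let $\tau=\lfloor\gamma/5\rfloor$. If
$\tau<(64\alpha)^2$, then $\gamma=O(\alpha^2)$, both expressions are $O(1)$,
and $\beta_\cO\ge1$ suffices. Otherwise $\tau\ge\gamma/6$, and
Theorems~\ref{thm:lowall} and~\ref{thm:lowlin} apply. The reference observers
in Theorem~\ref{thm:lowall} are linear, so it gives the term
$\sqrt\gamma/\alpha$ for both classes. Theorem~\ref{thm:lowlin} gives the term
$\gamma\alpha^{-7/3}\psi^{-1/2}$ for the linear class, with $\psi=1$ when
$\alpha\ge\gamma^{1/4}$.

Finally, $\beta_\cO$ is nonincreasing in $\alpha$. Evaluate the two relations
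at $\alpha=t\gamma^{1/4}$ and $\alpha=t\gamma^{3/10}$, respectively. For a
large enough constant $t$, we get $\beta_\cO\le\alpha$ for all $\gamma\ge1$.
For a small enough constant $t>0$, we get $\beta_\cO>\alpha$ for all large
$\gamma$. For the remaining $\gamma$, the bound $\ell_\cO\ge1$ suffices. \qed

\subsection{Proof of Theorem \ref{thm:two}}
(a) The ball contains $x_k$, and projection onto a closed convex set is
nonexpansive, so $\|e_k\|\le\|e^{(1)}_k\|$. The ball also contains $\hat x_k$,
so $\|e_k\|\le2\delta_k$.

(b) Fix an integer $c\ge24/\varepsilon$. For any integer $h\ge2$, take
Example~1 with $\tau=c^2h$ and $\nu=\tau/2$. Lemma~\ref{lem:ref} gives the
reference observers, with peak gain at most
$2\tau+\frac\tau2+\frac{c\tau}2+1\le\rho\triangleq(c+6)\tau/2$. Moreover,
\[
(2-\varepsilon)\rho=\Big(1-\frac\varepsilon2\Big)\Big(1+\frac6c\Big)c\tau
\le\Big(1-\frac\varepsilon4\Big)c\tau .
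\]
Hence \eqref{eq:two} holds with $\epsilon=\varepsilon/4$ and $\tau/\nu-1=1$,
which is the claim. \qed

\end{document}
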